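# THE MIXING SET WITH FLOWS: A SHORT PROOF OF THE CONVEX HULL DESCRIPTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For real numbers $0\le b_1\le\dots\le b_n$, the mixing set with flows is given by

$$s+x_t\ge b_t,\quad x_t\le y_t\quad(1\le t\le n);\qquad s\in\mathbb R_+,\ x\in\mathbb R^n_+,\ y\in\mathbb Z^n_+.$$

Conforti, Di Summa and Wolsey described its convex hull by linear inequalities. This note proves their description by writing each point that satisfies it as an explicit convex combination of feasible points. The proof uses no facts about vertices, rays or facets, and no earlier result on mixing sets.

**Key words.** mixed integer programming, mixing, convex hull, rounding

**AMS subject classifications.** 90C11, 90C57

## 1. Introduction

This note gives an elementary proof of the inequality description, due to Conforti, Di Summa and Wolsey [4], of the convex hull of the *mixing set with flows* $X^{FM}$:

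$$s+x_t\ge b_t\quad\text{for }1\le t\le n,$$
$$0\le x_t\le y_t\quad\text{for }1\le t\le n,$$
$$s\in\mathbb R_+,\ x\in\mathbb R^n,\ y\in\mathbb Z^n_+,$$

where $0\le b_1\le\dots\le b_n$ are real. The set arises in deterministic and stochastic lot-sizing with constant capacities, with $s$ an initial stock, $x_t$ an amount produced and $y_t$ a number of batches. Imposing $x=y$ gives the *mixing set* of Günlük and Pochet [8].

The main theorem of [4], Theorem 3.3 there, states that

$$\operatorname{conv}(X^{FM})=\operatorname{conv}(Z)\cap\{(s,x,y):0\le x\le y\},\tag{1.1}$$

where the relaxation $Z$ is affinely equivalent to an intersection of mixing sets. The original proof develops a criterion for the equality of two polyhedra. It then checks this criterion by studying the rays of both hulls, the vertices of $\operatorname{conv}(Z)$ and the optimal faces of $\operatorname{conv}(X^{FM})$. To turn (1.1) into a list of inequalities, it invokes the convex hull theorem of [8] and the intersection theorem of Miller and Wolsey [10].

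Later work treats larger families of sets. Extended formulations are given in [3, 5]. Conforti, Wolsey and Zambelli [6] project such a formulation to describe the continuous mixing set with flows, and Di Summa and Wolsey [7] study mixing sets linked by a bidirected path. For sets without flows, Yu and Küçükyavuz [12] obtain the mixing inequalities and an intersection theorem from $L^\natural$-convexity [11].

The proof of (1.1) given here is one construction. Given a convex combination of points of $Z$, keep its weights and its integer vectors. Give each term the least stock it needs, and then raise the lowest stocks to a common level until their average is $s$. The inequalities of $Z$ ensure that the average unmet demand is now at most $x$, so the flows can be chosen by interpolation. To my knowledge this argument is new.

The two results that [4] takes from [8, 10] are replaced by a short computation, which builds on known ideas. Rounding all coordinates with one threshold underlies the Lovász extension [9] and the convex extension of $L^\natural$-convex functions [11, 12]. Bertsimas, Teo and Vohra [2] used such dependent rounding in integrality proofs; see [1] for related constructive proofs for mixed integer sets. The integral (2.2) below can be viewed as the usual extended formulation of a mixing set [3, 10] with its extra variables eliminated. The sets $Z$ and $X^{INT}$, and the change of variables between them, come from [4].

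Section 2 contains the rounding computation. In §3 we prove (1.1), derive the inequalities and treat two variants. Section 4 closes with some remarks. The list of vertices in [4, §4] is a separate result, which is neither used nor reproved here.

**Notation.** Let $N:=\{1,\dots,n\}$, $a^+:=\max\{a,0\}$ and $x_0:=b_0:=0$. Rounding a vector, or adding a scalar to it, is done componentwise.

## 2. Some Properties of Rounding

This section serves only to make the inequalities explicit. The proof of (1.1) in §3.1 does not depend on it.

For every real $a$,

$$\int_0^1\lfloor a+u\rfloor\,du\;=\;a\;=\;\int_0^1\lceil a-v\rceil\,dv,\tag{2.1}$$

since on $[0,1)$ each integrand equals $\lfloor a\rfloor+1$ on an interval of length $a-\lfloor a\rfloor$, and $\lfloor a\rfloor$ elsewhere.

Let $J$ be a finite, possibly empty, index set. For $c,y\in\mathbb R^J$ define

$$F(c,y):=\max\big(\{0\}\cup\{c_t-y_t:t\in J\}\big),\qquad \Phi(c,y):=\int_0^1F(\lceil c-v\rceil,y)\,dv.\tag{2.2}$$

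The function $\Phi$ is convex in $y$, being an average of convex functions.

**Lemma 2.1.** *For all $c,y\in\mathbb R^J$,*

$$\Phi(c,y)=\int_0^1F(c,\lfloor y+u\rfloor)\,du.$$

*In particular, $\Phi(c,y)=F(c,y)$ when $y$ is integral.*

*Proof.* Let $u,v\in[0,1)$. The maps $a\mapsto\lceil a-u\rceil$ and $a\mapsto\lceil a-v\rceil$ fix $0$, and they commute with maxima and with the addition of integers. As $\lceil -y_t-u\rceil=-\lfloor y_t+u\rfloor$, it follows that

$$\big\lceil F(\lceil c-v\rceil,y)-u\big\rceil=F(\lceil c-v\rceil,\lfloor y+u\rfloor)=\big\lceil F(c,\lfloor y+u\rfloor)-v\big\rceil.$$

Integrate over $(u,v)\in[0,1)^2$, applying (2.1) in $u$ on the left and in $v$ on the right. □

The next lemma writes the condition $\sigma\ge\Phi(c,y)$ as a linear system. Put $f_t:=c_t-\lfloor c_t\rfloor$ and $z_t:=\lfloor c_t\rfloor+1-y_t$. The *mixing inequalities* of [8] are

$$\sigma\ge\sum_{j=1}^r(f_{i_j}-f_{i_{j-1}})z_{i_j}+(1-f_{i_r})\mu.\tag{2.3}$$

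Here $r\ge1$, the indices $i_1,\dots,i_r\in J$ are distinct, $f_{i_0}:=0\le f_{i_1}\le\dots\le f_{i_r}$, and $\mu$ stands for either $0$ or $z_{i_1}-1$.

**Lemma 2.2.** *A point $(\sigma,y)\in\mathbb R\times\mathbb R^J$ satisfies $\sigma\ge\Phi(c,y)$ if and only if it satisfies $\sigma\ge0$ and all the inequalities* (2.3).

*Proof.* For $v\in[0,1)$ let $\varphi(v):=F(\lceil c-v\rceil,y)\ge0$. The term $\lceil c_t-v\rceil-y_t$ in this maximum equals $z_t$ if $v<f_t$, and $z_t-1$ otherwise. The right-hand side of (2.3) is the integral of the step function $\psi$ that equals $z_{i_j}$ on $[f_{i_{j-1}},f_{i_j})$ and $\mu$ on $[f_{i_r},1)$. Since $\psi\le\varphi$, the "only if" part follows.

For the converse, if no $z_t$ is positive then $\Phi(c,y)=0$ and we are done. Otherwise let $i_1$ maximize $z_t$, and take $\mu=(z_{i_1}-1)^+<z_{i_1}$. Then

$$\varphi(v)=\max\big(\{\mu\}\cup\{z_t:f_t>v\}\big).$$

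Given $i_j$, let $i_{j+1}$ maximize $z_t$ among the indices with $f_t>f_{i_j}$ and $z_t>\mu$, and stop when there are none. For $v\in[f_{i_{j-1}},f_{i_j})$, every $t$ with $f_t>v$ and $z_t>\mu$ was a candidate for $i_j$, so $\varphi(v)=z_{i_j}$. For $v\ge f_{i_r}$ there is no such $t$, so $\varphi(v)=\mu$. Thus $\psi=\varphi$, and this instance of (2.3) reads $\sigma\ge\Phi(c,y)$. □

## 3. An inequality description of $\operatorname{conv}(X^{FM})$

There are two steps.

(i) A convex combination of points of $Z$ whose value satisfies $0\le x\le y$ is turned into a convex combination of points of $X^{FM}$ with the same value.

(ii) After a change of variables, $\operatorname{conv}(Z)$ is read off from Lemma 2.1.

### 3.1. The relaxation $Z$

With the convention $x_0=b_0=0$, the set $Z$ of [4] is

$$s+x_k\ge b_k\quad\text{for }0\le k\le n,\tag{3.1}$$
$$s+x_k+y_t\ge b_t\quad\text{for }0\le k<t\le n,\tag{3.2}$$
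$$s\in\mathbb R,\ x\in\mathbb R^n,\ y\in\mathbb Z^n_+.$$

Let $m(y):=\max_{t\in N}(b_t-y_t)$. For $y\ge0$ and $t\le k$ we have $b_t-y_t\le b_k$. Hence (3.1)–(3.2) can be rewritten as

$$s+x_k\ge\max\{b_k,m(y)\}\quad\text{for }0\le k\le n.\tag{3.3}$$

**Theorem 3.1** ([4, Theorem 3.3]). *Let $0\le b_1\le\dots\le b_n$. Then*

$$\operatorname{conv}(X^{FM})=\operatorname{conv}(Z)\cap\{(s,x,y):0\le x\le y\}.$$

*Proof.* A point of $X^{FM}$ satisfies (3.1), $0\le x\le y$ and $s\ge m(y)$, and therefore (3.3). This gives the inclusion $\subseteq$.

Conversely, let $(s,x,y)=\sum_ip_i(s^i,x^i,y^i)$ be a convex combination of points of $Z$, and suppose that $0\le x\le y$. Define

$$g(\lambda):=\sum_ip_i\max\{\lambda,m(y^i)\}.$$

Averaging (3.3) gives

$$g(b_k)\le s+x_k\quad\text{for }0\le k\le n.\tag{3.4}$$

In particular $g(0)\le s$. As $g$ is continuous and tends to $+\infty$, there is a $\lambda\ge0$ with $g(\lambda)=s$. Define new stocks, and the demands they leave unmet, by

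$$\hat s^i:=\max\{\lambda,m(y^i)\},\qquad d^i_t:=(b_t-\hat s^i)^+.$$

Then $\hat s^i\ge0$ and $\sum_ip_i\hat s^i=s$. Also $d^i_t\le y^i_t$, because $\hat s^i\ge b_t-y^i_t$ and $y^i_t\ge0$.

Fix $t\in N$. If $b_t\le\lambda$, all the $d^i_t$ vanish. If $b_t>\lambda$, then $\hat s^i+d^i_t=\max\{b_t,m(y^i)\}$, so $\sum_ip_id^i_t=g(b_t)-s$. Using $x_t\ge0$ in the first case and (3.4) in the second, we get

$$\sum_ip_id^i_t\;\le\;x_t\;\le\;y_t=\sum_ip_iy^i_t.$$

Hence there is a $\theta_t\in[0,1]$ for which the numbers $\hat x^i_t:=(1-\theta_t)d^i_t+\theta_ty^i_t$ satisfy $\sum_ip_i\hat x^i_t=x_t$.

Since $(b_t-\hat s^i)^+\le\hat x^i_t\le y^i_t$ for all $t$, each point $(\hat s^i,\hat x^i,y^i)$ lies in $X^{FM}$. Their combination with weights $p_i$ is $(s,x,y)$. □

### 3.2. The intersection of mixing sets

The equations

$$\sigma_k=s+x_k-b_k\quad\text{for }0\le k\le n\tag{3.5}$$

define an affine bijection $(s,x,y)\mapsto(\sigma,y)$, whose inverse is given by $s=\sigma_0$ and $x_k=\sigma_k-\sigma_0+b_k$. By (3.1)–(3.2), it maps $Z$ onto the set $X^{INT}$:

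$$\sigma_k+y_t\ge b_t-b_k\quad\text{for }0\le k<t\le n,\qquad\sigma\in\mathbb R^{n+1}_+,\ y\in\mathbb Z^n_+.$$

For $0\le k\le n$, let $F_k(y)$ and $\Phi_k(y)$ be the functions (2.2) for the data

$$J=\{k+1,\dots,n\},\qquad c_t=b_t-b_k.\tag{3.6}$$

Thus $X^{INT}$ consists of the points with $y\in\mathbb Z^n_+$ and $\sigma_k\ge F_k(y)$ for all $k$.

**Proposition 3.2** (cf. [8, 10]).

$$\operatorname{conv}(X^{INT})=\{(\sigma,y):y\ge0,\ \sigma_k\ge\Phi_k(y)\text{ for }0\le k\le n\}.$$

*Proof.* The right-hand side is convex, and it contains $X^{INT}$ by Lemma 2.1. Given a point $(\sigma,y)$ in it, put for $u\in[0,1)$

$$y(u):=\lfloor y+u\rfloor,\qquad\sigma_k(u):=F_k(y(u))+\sigma_k-\Phi_k(y).$$

Then $(\sigma(u),y(u))\in X^{INT}$. This is a step function of $u$ with at most $n+1$ values, and its integral is $(\sigma,y)$ by (2.1) and Lemma 2.1. □

**Theorem 3.3** ([4, §3.2]). *Let $0\le b_1\le\dots\le b_n$. The map* (3.5) *sends $\operatorname{conv}(X^{FM})$ onto*

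$$\operatorname{conv}(X^{INT})\cap\{(\sigma,y):0\le\sigma_k-\sigma_0+b_k\le y_k\text{ for }k\in N\}.$$

*Moreover, $\operatorname{conv}(X^{FM})$ is the polyhedron defined by $0\le x\le y$ together with, for each $0\le k\le n$, the inequality $s+x_k\ge b_k$ and the mixing inequalities* (2.3) *for $\sigma=s+x_k-b_k$ and the data* (3.6).

*Proof.* The first statement is Theorem 3.1 in the variables (3.5). The second follows from it by Proposition 3.2 and Lemma 2.2. □

### 3.3. Two variants

The proof of Theorem 3.1 never changes the vectors $y^i$, and it uses only their nonnegativity. This gives the following extension.

**Observation 1.** *Theorem 3.1 remains true if the condition $y\in\mathbb Z^n_+$ is replaced, in both $X^{FM}$ and $Z$, by $y\in V$ for an arbitrary set $V\subseteq\mathbb R^n_+$.*

Next let $D$ be a polyhedron in $(s,x,y)$-space defined by inequalities of the forms

$$y_i\ge\alpha,\qquad y_i\le\beta,\qquad y_i-y_j\le\gamma,$$

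all with integer right-hand sides.

**Corollary 3.4** (cf. [4, Theorem 3.8]). $\operatorname{conv}(X^{FM}\cap D)=\operatorname{conv}(X^{FM})\cap D$.

*Proof.* The inclusion $\subseteq$ is clear. A point $(s,x,y)$ of the right-hand side lies in $\operatorname{conv}(Z)$. Through (3.5), the proof of Proposition 3.2 writes it as a convex combination of points of $Z$ with integer vectors $\lfloor y+u\rfloor$, $u\in[0,1)$. These vectors satisfy the inequalities of $D$, since $a\mapsto\lfloor a+u\rfloor$ is nondecreasing, fixes the integers and commutes with adding an integer. The proof of Theorem 3.1 replaces the points by points of $X^{FM}$ with the same integer vectors. □

## 4. Concluding Remarks

The two constructions together write every point of $\operatorname{conv}(X^{FM})\subseteq\mathbb R^{2n+1}$ as a convex combination of at most $n+1$ points of $X^{FM}$. One rounds $y$ with a common threshold, solves the piecewise linear equation $g(\lambda)=s$, and interpolates the flows.

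Observation 1 shows that (1.1) does not depend on integrality. For instance, after scaling it applies to flows bounded by $x_t\le C_ty_t$ with arbitrary capacities $C_t>0$. The rounding in §2 does rely on equal capacities, so for unequal ones the argument gives the reduction to $Z$ but no list of inequalities.
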